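\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{Th}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\re}{\operatorname{Re}}
\begin{document}

\begin{center}
{\large\sc Existence and smoothness of densities\\ for planar autoregressive random fields}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask when a stationary ARMA random field on $\Z^2$ has a marginal density if no regularity is
required of its i.i.d.\ innovations. It has one for every non-degenerate innovation law if and only if
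its moving average coefficients are not carried by finitely many lines, and the density is then
H\"older continuous. The density is $C^\infty$ unless the autoregressive polynomial is a product of
one-dimensional filters, in which case smoothness can fail. In contrast with Bernoulli convolutions,
no condition on the size or the arithmetic nature of the parameters is needed. We also treat joint
densities, and we deduce the asymptotic normality of the kernel density estimator for fields driven by
discrete noise.
\end{abstract}

\section{Introduction and main results}

Consider the stationary solution of $X_i=\lambda X_{i-1}+\varepsilon_i$, $i\in\Z$, where $0<\lambda<1$
and the $\varepsilon_i$ are independent fair signs. Its marginal law is a Bernoulli convolution. This
law is singular when $\lambda<1/2$, and also when $1/\lambda$ is a Pisot number in $(1,2)$ (Erd\H{o}s
\cite{E39}). It is absolutely continuous for almost every $\lambda$ in $(1/2,1)$ (Solomyak \cite{So});
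see \cite{OA} for recent work on the exceptions. So a very simple time series may have no density to
estimate.

For random fields, the theory of kernel estimation takes the densities as given. El Machkouri
\cite{EM14} assumes a Lipschitz marginal density for $\mathbb L^1$-convergence. For asymptotic normality
he assumes a continuous marginal density and a uniform bound on the densities of the pairs $(X_0,X_i)$.
For linear fields, Hallin et al.\ \cite{HLT} and Wang and Woodroofe \cite{WW} get such properties from
the regularity of the innovation law. The numerical example of \cite{EM14} is the field
\begin{equation}\label{model}
X_{i,j}=\alpha X_{i-1,j}+\beta X_{i,j-1}+\varepsilon_{i,j}.
\end{equation}
For which parameters and which innovations does this field have the assumed densities? We show that it
has them for all non-zero $\alpha,\beta$ with $|\alpha|+|\beta|<1$ and all non-degenerate innovations,
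and we study the same question for all planar ARMA fields without unit roots.

The closest earlier results concern explicit weights. Jessen and Wintner (\cite{JW}, Section 6) noticed
that $\sum_{k,l\geq1}\pm2^{-k-l}$ has a smooth density. Chulaevsky \cite{Ch} developed the idea that
summation over a lattice regularizes any non-degenerate disorder, for weights which are non-negative
functions of the distance with power, subexponential or exponential decay. The coefficients of an ARMA
field are not explicit, and they may oscillate or vanish. Moreover, exponential decay in the plane is a
borderline case. In (\ref{model}), the number of coefficients of size about $1/t$ is of order $\log t$.
Counting them bounds the characteristic function by a power of $t$ whose exponent may be arbitrarily
small, and this does not even give a density.

Throughout, polynomial means Laurent polynomial, $z^k=z_1^{k_1}z_2^{k_2}$ and $|k|=\max(|k_1|,|k_2|)$.
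We make two standing assumptions.
\begin{itemize}
\item[\textbf{(A1)}] $P$ and $Q$ are non-zero coprime real polynomials, and $P$ has no zero on the torus
$|z_1|=|z_2|=1$.
\item[\textbf{(A2)}] $(\varepsilon_i)_{i\in\Z^2}$ are i.i.d.\ real random variables, not almost surely
constant, with $\E\log^2(2+|\varepsilon_0|)<\infty$.
\end{itemize}
On the torus we have $F:=Q/P=\sum_ka_kz^k$, where $a_k$ decays exponentially. The series
$$
X_i=\sum_{k\in\Z^2}a_k\varepsilon_{i-k},\qquad i\in\Z^2,
$$
converges almost surely by the Borel-Cantelli lemma. It defines the ARMA field with autoregressive
polynomial $P$ (see \cite{Wh}, \cite{Dr}). Causality is not required.

We call an irreducible complex factor of $P$ \emph{flat} if, up to a monomial, it equals $z^v-\omega$
with $v\in\Z^2$ primitive and $\omega\neq0$. Otherwise we call it \emph{curved}. Thus $P$ has no curved
factor exactly when it is a product of one-dimensional filters, that is, of polynomials in a single
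monomial.

\begin{Th}\label{smooth}
If $P$ has a curved factor, then $X_0$ has a $C^\infty$ density whose derivatives of every order are
bounded. If in addition $P$ has no flat factor, there are $c,C>0$ such that
\begin{equation}\label{decay}
|\E e^{\ii tX_0}|\leq C|t|^{-c\log\log|t|},\qquad|t|\geq3.
\end{equation}
\end{Th}
\textbf{Remark 1.} If $\varepsilon_0$ is Bernoulli with parameter $1/3$, its characteristic function has
modulus at least $1/3$, and the left side of (\ref{decay}) is at least $e^{-C\log^2|t|}$. We do not know
the exact order of decay.

\begin{Th}\label{exist}
The following statements are equivalent.
\begin{itemize}
\item[(i)] The set $\{k\,;\,a_k\neq0\}$ is not contained in a finite union of lines.
\item[(ii)] For every innovation law satisfying \emph{\textbf{(A2)}}, $X_0$ has a density.
\item[(iii)] For every such law, $X_0$ has a bounded H\"older continuous density.
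\end{itemize}
\end{Th}
\textbf{Remark 2.} Section 2 shows that the H\"older exponent in (iii) can be arbitrarily small. So the
hypothesis of Theorem \ref{smooth} cannot be replaced by (i).

\medskip
For joint laws, the ARMA equation is an obstruction, since it expresses a combination of observations
through finitely many innovations. When $P$ is irreducible and not one-dimensional, it is the only
obstruction.

\begin{Th}\label{joint}
Assume that $P$ has a curved factor and no flat factor.
\begin{itemize}
\item[(i)] For every $i\neq0$, the pair $(X_0,X_i)$ has a $C^\infty$ density. This density and each of
its partial derivatives are bounded uniformly in $i$.
\item[(ii)] Let $P$ be irreducible over $\R$ and let $S\subset\Z^2$ be finite. If no non-zero real
multiple of $P$ has all its exponents in $-S$, then $(X_i)_{i\in S}$ has a $C^\infty$ density. Otherwise
it has no density whenever $\varepsilon_0$ has an atom.
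\end{itemize}
\end{Th}

We now return to estimation. Let $f$ be the density of $X_0$, let $K$ be a Lipschitz integrable function
with $\int K=1$, and let $\Lambda_n$ be arbitrary finite subsets of $\Z^2$. Put
$$
f_n(x)=\frac1{|\Lambda_n|b_n}\sum_{i\in\Lambda_n}K\Big(\frac{x-X_i}{b_n}\Big).
$$

\begin{Th}\label{clt}
Assume that $P$ has a curved factor and no flat factor, and that $\E\varepsilon_0^2<\infty$. If $b_n\to0$
and $|\Lambda_n|b_n\to\infty$, then for distinct $x_1,\dots,x_q$ the vector
$$
\Big(\sqrt{|\Lambda_n|b_n}\,\big(f_n(x_l)-\E f_n(x_l)\big)\Big)_{1\leq l\leq q}
$$
converges in law to independent centered normal variables with variances $f(x_l)\int K^2$.
\end{Th}
\textbf{Remark 3.} This is the conclusion of Theorem 2 in \cite{EM14}, with no hypothesis left on any
density. Once Theorems \ref{smooth} and \ref{joint} are known, its proof is a routine $m$-dependent
approximation of the kind used in \cite{EM14} and \cite{WW}.

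\medskip\noindent
\textbf{Remark 4.} Here is the idea behind (\ref{decay}). The curve on which $|ta_k|$ is of order one
crosses about $\log t$ rows of the lattice. Near the crossing, each row looks like the weights of a
Bernoulli convolution, and a curved factor makes the ratio of these weights vary from row to row. A
single field therefore samples a whole interval of ratios, and an estimate valid for most ratios is
enough. That estimate comes from the counting argument of Erd\H{o}s \cite{E40} and Kahane \cite{Ka}. The
shape of the rows comes from the residue and saddle point method of Pemantle and Wilson \cite{PW}. In
Theorem \ref{exist} we apply the counting argument to frequencies instead of ratios, as Mosquera and
Shmerkin \cite{MS} do for self-similar measures.

\section{Illustration}

Take $Q=1$ and $P=1-\alpha z_1-\beta z_2-\gamma z_1z_2$, with $\alpha\beta\neq0$ and
$|\alpha|+|\beta|+|\gamma|<1$. Since $P=(1-\alpha z_1)-z_2(\beta+\gamma z_1)$, it is irreducible and
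curved unless $\gamma=-\alpha\beta$.

\medskip\noindent
\underline{\emph{The model (\ref{model})}}: Here $\gamma=0$, and all four theorems apply. For instance,
$$
\sum_{k_1,k_2\geq0}\pm\binom{k_1+k_2}{k_1}\alpha^{k_1}\beta^{k_2}
$$
has a $C^\infty$ density, however small $\alpha$ and $\beta$ are. The marginal law is taken to be uniform
in Section 2 of \cite{EM14}. By Theorem \ref{smooth}, no innovation law makes it uniform.

A polynomial with collinear exponents has only flat factors. Hence any finite set of observations along
a line has a smooth joint density. On the other hand, $(X_{0,0},X_{-1,0},X_{0,-1})$ is singular when the
noise is discrete.

These smooth fields need not be strongly mixing, for a reason close to that of Andrews \cite{An}. Let
$\alpha,\beta$ be rational with common denominator $q$, and let the noise be integer valued. Iterating
(\ref{model}) gives
$$
q^nX_{0,0}-q^n\sum_{j=0}^n\binom nj\alpha^j\beta^{n-j}X_{-j,j-n}\in\Z.
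$$
So the fractional part of $q^nX_{0,0}$, which has no atom, is a function of observations at distance at
least $n/2$ from the origin. The mixing coefficients $\alpha_{1,\infty}(n)$ used in \cite{EM11} therefore
all equal $1/4$.

\medskip\noindent
\underline{\emph{A separable model}}: Let $q\geq3$ be an integer, $\alpha=\beta=1/q$ and $\gamma=-1/q^2$,
and let the innovations be fair signs. Then $a_k=q^{-k_1-k_2}$ on the positive quadrant, and Theorem
\ref{exist} gives a H\"older density. However, for every integer $N\geq0$,
$$
|\E e^{\ii\pi q^NX_0}|=\prod_{l\geq1}\cos(\pi q^{-l})^{N+l+1}=C_q\,q^{-N\theta_q},
\qquad\theta_q=-\frac{\sum_{l\geq1}\log\cos(\pi q^{-l})}{\log q},
$$
with $C_q>0$. A compactly supported $s$-H\"older function has Fourier transform $O(|t|^{-s})$. So the
H\"older exponent is at most $\theta_q$, which is less than $0.7$ and tends to $0$ as $q\to\infty$. Every
sufficiently small non-zero change of $\gamma$ makes the density $C^\infty$.

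\section{Proofs}

The lemmas are proved in the appendix. The letters $c$ and $C$ stand for positive constants which may
change between occurrences, and $A\asymp B$ means $cB\leq A\leq CB$.

For $y\in\CC$, let $\langle y\rangle$ be the distance from $y$ to $\Z+\ii\Z$. For an array
$u=(u_k)_{k\in\Z^2}$ and a polynomial $T=\sum_it_iz^i$, put
$$
\En(u)=\sum_k\langle u_k\rangle^2,\qquad(Tu)_k=\sum_it_iu_{k-i}.
$$
Then $\sum_it_iX_{-i}=\sum_k(Ta)_k\varepsilon_{-k}$.

Let $Y$ be the difference of two independent copies of $\varepsilon_0$. Fix $\delta>0$ such that
$\P(\delta\leq|Y|\leq1/\delta)\geq\delta$, and let $Y'$ have the law of $Y$ given this event. For real
$s$ we have $|\E e^{2\pi\ii s\varepsilon_0}|^2=\E\cos(2\pi sY)\leq1-8\E\langle sY\rangle^2$. With Jensen's
inequality this gives, for every exponentially decaying real array $u$,
\begin{equation}\label{basic}
\Big|\E\exp\Big(2\pi\ii\sum_ku_k\varepsilon_{-k}\Big)\Big|\leq e^{-4\E\En(Yu)}
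\leq\E e^{-4\delta\En(Y'u)}.
\end{equation}
So we need lower bounds for $\En$.

If $\sigma_1,\dots,\sigma_r$ are distinct points of $(\CC^*)^2$, then for all complex $\tau_j$,
\begin{equation}\label{sep}
\max_{m\in\{0,\dots,r-1\}^2}\Big|\sum_j\tau_j\sigma_j^m\Big|\geq c\max_j|\tau_j|,
\end{equation}
and $c$ is uniform over compact sets of distinct $r$-tuples. Indeed, for each $j$ there is a product of
$r-1$ affine functions which vanishes at all the points except $\sigma_j$.

The next lemma is our form of the Erd\H{o}s-Kahane argument.

\begin{lemma}\label{count}
Given $D\geq1$, $B\geq1$ and $\gamma>0$, there is $c_0>0$ such that the following holds for all large
$M$. Consider the complex sequences $(y_n)_{0\leq n\leq M}$ such that
\begin{itemize}
\item $y$ satisfies some monic linear recurrence of order $D$ whose characteristic roots have modulus at
most $B$;
\item $|y_n|\leq B$ for $n<D$, and $\sum_{n=0}^M\langle y_n\rangle^2\leq c_0M$.
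\end{itemize}
These sequences can be split into at most $e^{\gamma M}$ classes, so that $\max_n|y_n-y'_n|\leq2$
whenever $y$ and $y'$ are in the same class.
\end{lemma}

\subsection{Proof of Theorem \ref{smooth}}

Put $\Log z=(\log|z_1|,\log|z_2|)$ and $\TT_x=\Log^{-1}(x)$. Write $P=P_fP_c$, where $P_f$ collects the
flat factors and $P_c$ the curved ones. Let $Z$ be the zero set of $P_c$ in $(\CC^*)^2$. Its amoeba
$\Log Z$ is closed, and the components of the complement are convex (\cite{GKZ}, Chapter 6). Let $U$ be
the component containing $0$.

The set $\mathcal L=\Log\{P_f=0\}$ is a finite union of lines. Let $V$ be the set of vectors $v$ which
occur in the flat factors. For $x\in U\setminus\mathcal L$, let $a^x$ be the array of Laurent
coefficients of $F$ on $\TT_x$. It is locally constant in $x$, and $a^0=a$.

An \emph{exponential polynomial} is a finite sum $\Pi(k)=\sum_\sigma p_\sigma(k)\sigma^{-k}$, where the
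\emph{bases} $\sigma$ are distinct points of $(\CC^*)^2$ and the $p_\sigma$ are non-zero elements of
$\CC[k_1,k_2]$.

\begin{lemma}\label{wall}
For each $x\in U\setminus\mathcal L$ there is $R>0$ such that $a-a^x$ agrees with an exponential
polynomial on the lattice points of each component of
$\{k\in\R^2\,;\,|\det(v,k)|>R\text{ for all }v\in V\}$.
\end{lemma}

Replacing $z_1$ or $z_2$ by its inverse only reflects the lattice, so we may do it freely.

\begin{lemma}\label{saddle}
Assume that $P$ has a curved factor. After such reflections, there are a compact interval
$I\subset(0,\infty)$ of positive length and a real analytic function $h$ on $I$, with $h''<0$, for which
the following holds. Put
$$
x(\xi)=(\xi,h(\xi)),\qquad\nn(\xi)=(-h'(\xi),1),\qquad p(\xi)=\nn(\xi)\cdot x(\xi).
$$
Then $p>0$, and for some $\tilde x\in U\setminus\mathcal L$ the array $\tilde a=a^{\tilde x}$ satisfies
\begin{equation}\label{upper}
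|\tilde a_k|\leq C(1+|k|)^Ce^{-k\cdot x(\xi)},\qquad k\in\Z^2,\ \xi\in I.
\end{equation}
Moreover, uniformly for $\xi\in I$, $k_2\geq1$ and $|k_1+k_2h'(\xi)|\leq k_2^{1/4}$,
\begin{equation}\label{expansion}
\tilde a_k=k_2^\nu\Big(\sum_{j=1}^r\gamma_j(\xi)\zeta_j(\xi)^{-k}
+O\big(k_2^{-1/4}e^{-k\cdot x(\xi)}\big)\Big).
\end{equation}
Here $\nu\in\R$, $r\geq1$, the $\gamma_j$ are continuous and do not vanish, and the $\zeta_j(\xi)$ are
distinct points of $Z\cap\TT_{x(\xi)}$ which depend analytically on $\xi$. The first coordinates of two of
these points agree either for all $\xi$ or for none.
\end{lemma}

For a non-zero real polynomial $T=\sum_it_iz^i$, put
$$
L=\log\max_i|t_i|,\qquad W(\xi)=\sum_i|t_i|e^{i\cdot x(\xi)}.
$$
For large $L$, the \emph{front} of $T$ over an interval $I'\subset I$ is the set of sites within distance
$\log^2L$ of the arc $\{\nn(\xi)\log W(\xi)/p(\xi)\,;\,\xi\in I'\}$. The main step is the following.

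\begin{lemma}\label{front}
For each $\eta>0$ there are $c,L_0>0$ with the following property. Suppose that $L\geq L_0$, that all
exponents of $T$ satisfy $|i|\leq L^{1/5}$, and that $|T(\zeta_1(\xi))|\geq\eta W(\xi)$ on an interval
$I'\subset I$ of length at least $\eta$. If $|u_k-(T\tilde a)_k|\leq1/L$ on the front of $T$ over $I'$,
then $\En(u)\geq cL\log L$.
\end{lemma}

If $P$ has no flat factor, then $\mathcal L$ is empty and $\tilde a=a$. Lemma \ref{front} for the constant
polynomial $T=t$, together with (\ref{basic}), proves (\ref{decay}).

Flat factors may produce terms which are much larger than (\ref{expansion}). We handle them with one more
lemma.

\begin{lemma}\label{fixed}
Let $u$ be an exponentially decaying real array and let $\Pi\neq0$ be an exponential polynomial. Suppose
that
$$
u_k=\Pi(k)+O\big(e^{-c|k|}\max_\sigma|\sigma^{-k}|\big)
$$
for all large $k$ in a non-empty open cone. Then $\En(tu)\geq c\log t$ for large $t$. If both coordinates
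of every base of $\Pi$ are transcendental, then $\En(tu)/\log t\to\infty$.
\end{lemma}

Shrink $I$ so that no $\nn(\xi)$ is parallel to a vector of $V$. By Lemma \ref{wall}, $a-\tilde a$ equals
an exponential polynomial $\Pi_0$ at all large sites of the cone $\{y\nn(\xi)\,;\,y>0,\ \xi\in I\}$.

The operator $z_l-\sigma_l$ lowers the degree of the polynomial attached to the base $\sigma$, and no
polynomial operator creates new bases. Choose a non-zero $A=A_1(z_1)A_2(z_2)$ with integer coefficients,
where $A_l$ vanishes to high order at each algebraic number which is the $l$th coordinate of a base of
$\Pi_0$. After shrinking $I$ again, we have
$$
u:=Aa=A\tilde a+\Pi
$$
at all large sites of the cone, where all coordinates of the bases of $\Pi$ are transcendental. Since $A$
has integer coefficients, $\En(tu)\leq C\En(ta)$.

The function $A(\zeta_1(\xi))$ has finitely many zeros, because $\Log\zeta_1(\xi)=(\xi,h(\xi))$ and $h$ is
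strictly concave. For a base $\sigma$ of $\Pi$, put $d_\sigma(\xi)=\nn(\xi)\cdot(x(\xi)-\Log\sigma)$. Its
derivative is $-h''(\xi)(\xi-\log|\sigma_1|)$, so it has at most two zeros. Shrink $I$ so that none of
these functions vanishes. There are two cases.

Suppose that $\Pi=0$ or that every $d_\sigma$ is negative. Take $T=tA$, so that $L$ and $\log W$ both
equal $\log t+O(1)$. On the front of $T$ over the middle third of $I$, we have $t\Pi(k)=O(e^{-cL})$.
Lemma \ref{front} gives $\En(tu)\geq cL\log L$.

Suppose that some $d_\sigma$ is positive. For $k=y\nn(\xi)$, inequality (\ref{upper}) gives
$(A\tilde a)_k=O(e^{-c|k|}|\sigma^{-k}|)$. So the second part of Lemma \ref{fixed} applies to $u$.

In both cases $\En(ta)/\log t\to\infty$. By (\ref{basic}), the characteristic function of $X_0$ decays
faster than every power. Theorem \ref{smooth} follows by Fourier inversion.

\subsection{Proof of Theorem \ref{exist}}

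Clearly (iii) implies (ii). Suppose that (i) fails, and let $\varepsilon_0$ be Bernoulli with a small
parameter $\theta$. There is an integer $C_0$ such that, for $n\geq1$, at most $C_0n$ sites $k$ satisfy
$|k|\leq n$ and $a_k\neq0$. With probability at least $1/2$, at most $2\theta C_0n$ of the corresponding
innovations equal $1$. On this event $X_0$ belongs to a fixed union of at most
$\sum_{l\leq2\theta C_0n}\binom{C_0n}{l}$ intervals of length $Ce^{-cn}$. For small $\theta$ their total
length tends to $0$, so (ii) fails.

It remains to deduce (iii) from (i). By Theorem \ref{smooth} we may assume that $P$ has no curved factor,
so that $U=\R^2$.

Choose a non-zero $x\in\Z^2$ with $v\cdot x\neq0$ for all $v\in V$. For some $s_0$ and all $s\geq s_0$,
the points $sx$ lie in one component of $\R^2\setminus\mathcal L$, and $|F|\leq e^{Cs}$ on $\TT_{sx}$.
Hence $|a_k^{s_0x}|\leq e^{Cs-sk\cdot x}$ for all such $s$, and $a_k^{s_0x}=0$ when $k\cdot x>C$. The same
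holds for $-x$. By Lemma \ref{wall}, $a$ is therefore an exponential polynomial on each component of the
complement of the strips $|k\cdot x|\leq R$ and $|\det(v,k)|\leq R$, $v\in V$, for some $R>0$.

The lattice points of these strips lie on finitely many lines. By (i), there is a component $\Omega$ in
which the support of $a$ is not covered by finitely many lines. It is defined by finitely many
inequalities $\ell_j(k)>R$, with $\ell_j$ linear, so it contains all large points of some open cone. Lemma
\ref{fixed} gives $c_1>0$ such that
\begin{equation}\label{all}
\En(ta)\geq c_1\log t\quad\text{for all large }t.
\end{equation}

We now improve this bound for most $t$. Choose $w\in\Z^2$ with $\ell_j(w)>0$ for all $j$. There are
infinitely many disjoint rays $\{k^j+nw\,;\,n\geq0\}\subset\Omega$ with $a_{k^j}\neq0$. For $0<t\leq e^L$,
put $M=\lceil C_1L\rceil$ and
$$
y_n=ta_{k^j+(M-n)w},\qquad0\leq n\leq M.
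$$
All these sequences satisfy the recurrence with characteristic polynomial
$\prod_\sigma(\lambda-\sigma^w)^{1+\deg p_\sigma}$. Let $D$ be its order. By the exponential decay of $a$,
we can fix $C_1$ independently of $j$ so that, for each $j$ and all large $L$, $|y_n|\leq1$ for $n<D$.

Apply Lemma \ref{count} with $\gamma=\delta c_1/C_1$. The resulting $c_0$ does not depend on $j$. Since
$y_M=ta_{k^j}$, the values of $t\leq e^L$ for which the $j$th ray contributes at most $c_0M$ to $\En(ta)$
are covered by $e^{\gamma M}$ intervals of length $2/|a_{k^j}|$.

Use $N$ rays, where $4\delta Nc_0C_1\geq2$. Then $4\delta\En(ta)\geq2L$ for all $0<t\leq e^L$ outside a set
of measure $Ce^{\delta c_1L}$. On that set we use (\ref{all}). For large $L$ we obtain
$$
\int_{e^{L-1}}^{e^L}e^{-4\delta\En(ta)}\,dt\leq e^{-L}+Ce^{-3\delta c_1L}.
$$
So $\int_\R|t|^se^{-4\delta\En(ta)}dt<\infty$ for some $s\in(0,1)$. As $|Y'|\geq\delta$, (\ref{basic}) and
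a change of variable give $\int_\R|t|^s|\E e^{\ii tX_0}|\,dt<\infty$. Hence $X_0$ has a bounded
$s$-H\"older density.

\subsection{Proof of Theorem \ref{joint}}

Here $\tilde a=a$.

\medskip\noindent
(i) By (\ref{basic}), stationarity and Fourier inversion, it suffices to prove that
\begin{equation}\label{pair}
\En(u)\geq cL\log L,\qquad\text{where }u_k=ta_k+sa_{k-i}\text{ and }|s|\leq|t|=e^L,
\end{equation}
for all large $L$, uniformly in $s$ and in $i\neq0$.

Suppose first that $|s|\leq e^{\theta L}$, where $\theta>0$ is small. Then $|sa_{k-i}|\leq1/L$ outside a
ball of radius $C\theta L$. Since $p'=-\xi h''>0$, the map $\nn/p$ is injective. So the fronts of the
constant polynomial $t$ over the first and the last third of $I$ are at distance at least $cL$ from each
other. Fix $\theta$ so small that one of them must miss the ball. Lemma \ref{front} gives (\ref{pair}).

Now let $|s|>e^{\theta L}$, and put $\ell(\xi)=\log|s/t|+i\cdot x(\xi)$. The functions $1$, $\xi$ and
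$h(\xi)$ are linearly independent, so $\max_I|\ell|\geq c|i|$. Also $|\ell'|\leq C|i|$. Hence there is
$\eta>0$, independent of $s,t,i$, such that $|\ell|\geq\eta|i|$ on some interval $I'\subset I$ of length
$\eta$. We distinguish three cases.

If $|i|\leq L^{1/5}$, take $T=t+sz^i$. On $I'$,
$$
\frac{|T(\zeta_1(\xi))|}{W(\xi)}\geq\frac{|1-e^{\ell(\xi)}|}{1+e^{\ell(\xi)}}\geq\tanh(\eta/2),
$$
and Lemma \ref{front} applies to $u=Ta$.

If $|i|>L^{1/5}$ and $\ell<0$ on $I'$, take $T=t$. For $k$ in its front over $I'$, there is $\xi\in I'$
with $|t|e^{-k\cdot x(\xi)}\leq e^{C\log^2L}$. By (\ref{upper}),
$$
|sa_{k-i}|\leq C(L+|i|)^Ce^{\ell(\xi)}|t|e^{-k\cdot x(\xi)}
\leq C(L+|i|)^Ce^{C\log^2L-\eta|i|}\leq1/L,
$$
and Lemma \ref{front} applies again.

If $|i|>L^{1/5}$ and $\ell>0$ on $I'$, take $T=s$ and use the translated array $u_{k+i}=sa_k+ta_{k+i}$.
The same computation, with $-\ell$ in place of $\ell$, gives $|ta_{k+i}|\leq1/L$ on the front. Since
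$\theta L\leq\log|s|\leq L$, Lemma \ref{front} gives (\ref{pair}).

\medskip\noindent
(ii) Let $T\neq0$ be a real polynomial with exponents in $-S$. If $P$ divides $T$, then $Ta$ has finite
support. The corresponding combination of the $X_i$, $i\in S$, has an atom whenever $\varepsilon_0$ has
one, and this excludes a joint density.

Suppose that $P$ divides no such $T$. As $P$ is irreducible over $\R$, each $T$ is coprime to $P$ over
$\R$, hence over $\CC$. So $T$ has finitely many zeros on $Z$, and $T\circ\zeta_1$ is not identically
zero. By compactness of the unit sphere of this finite-dimensional space,
$$
\max_I|T\circ\zeta_1|\geq c\max_i|t_i|.
$$
Both $W$ and $|(T\circ\zeta_1)'|$ are at most $C\max_i|t_i|$. Thus, for large $L$, Lemma \ref{front}
applies to $u=Ta$ with $\eta$ independent of $T$. By (\ref{basic}), the characteristic function of
$(X_i)_{i\in S}$ decays faster than every power.

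\subsection{Proof of Theorem \ref{clt}}

We omit the index $n$ and use the Cram\'er-Wold device. Put $G(y)=\sum_l\lambda_lK((x_l-y)/b)$. This
function is bounded uniformly in $b$, its Lipschitz constant is $O(1/b)$, and $\int|G|=O(b)$. By Theorem
\ref{smooth} and dominated convergence,
$$
b^{-1}\E G(X_0)^2\to s^2:=\sum_l\lambda_l^2f(x_l)\int K^2.
$$
Let $X_i^{(m)}=\sum_{|k|\leq m}a_k\varepsilon_{i-k}$, take $m=\lceil\log^2b\rceil$, and put
$Y_i=G(X_i^{(m)})-\E G(X_i^{(m)})$. The field $G(X_i^{(l+1)})-G(X_i^{(l)})$ is $(2l+2)$-dependent, and its
terms have $\mathbb L^2$-norm at most $Cb^{-1}e^{-cl}$. Summing over $l\geq m$, we get
$\|G(X_0)-G(X_0^{(m)})\|_2=O(b^2)$ and
$$
\Big\|\sum_{i\in\Lambda}\big(G(X_i)-\E G(X_i)-Y_i\big)\Big\|_2=O(|\Lambda|^{1/2}b^2).
$$
So it suffices to study $(|\Lambda|b)^{-1/2}\sum_{i\in\Lambda}Y_i$.

The $Y_i$ are uniformly bounded. By Theorems \ref{smooth} and \ref{joint}, $\E|Y_i|=O(b)$ and
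$\E|Y_iY_j|=O(b^2)$, uniformly in $i\neq j$. Since $m^2b\to0$, the variance of the normalized sum tends to
$s^2$. This settles the case $s=0$.

Let $s>0$, and let $N_i=\{j\in\Lambda\,;\,|j-i|\leq2m\}$. By Theorem 1 of \cite{BKR}, for a centered
$2m$-dependent field the bounded Lipschitz distance from the standardized sum to $\mathcal N(0,1)$ is at
most
$$
\frac{C}{(\operatorname{Var}\sum_iY_i)^{3/2}}\sum_{i\in\Lambda}\sum_{j\in N_i}\sum_{k\in N_i\cup N_j}
\big(\E|Y_iY_jY_k|+\E|Y_iY_j|\,\E|Y_k|\big).
$$
A term is $O(b)$ if $i=j=k$ and $O(b^2)$ otherwise. The bound is therefore
$O((|\Lambda|b)^{-1/2}(1+m^4b))$, which tends to $0$.

\section{Appendix}

\emph{Proof of Lemma \ref{count}}. The difference $\Delta$ of two of the sequences satisfies the
recurrence given by the product of their characteristic polynomials. So, with $B_1=(1+B)^{2D}$,
$$
|\Delta_n|\leq B_1\max_{1\leq l\leq2D}|\Delta_{n-l}|,\qquad n\geq2D.
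$$
Let $N_n$ be a point of $\Z+\ii\Z$ nearest to $y_n$, and classify the sequences according to $(N_n)$. Two
sequences in one class differ by at most $2$, so we only have to count the classes.

Put $\theta=1/(4B_1+4)$ and $J=\{n\,;\,\langle y_n\rangle>\theta\}$. Then $|J|\leq c_0M/\theta^2$. There
are boundedly many choices for $N_0,\dots,N_{2D-1}$. Let $n\geq2D$, and suppose that two sequences have
the same $J$ and the same $N_l$ for $l<n$. Then $|N_n-N'_n|\leq2B_1+2$. If moreover $J$ misses
$[n-2D,n]$, then $|N_n-N'_n|\leq2\theta(B_1+1)<1$, so $N_n=N'_n$. The number of classes is therefore at
most
$$
C\sum_{l\leq c_0M/\theta^2}\binom{M+1}{l}C^{(2D+1)l}.
$$
This is at most $e^{\gamma M}$ when $c_0$ is small and $M$ is large. \hfill$\square$

\bigskip\noindent
\emph{Proof of Lemma \ref{wall}}. Join $0$ to $x$ by a polygonal path in $U$ which crosses the lines of
$\mathcal L$ transversally and one at a time. It is enough to treat one crossing, at a point $y$. After a
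unimodular change of exponents, the line crossed corresponds to $v=(1,0)$. The only poles of $F$ near
$\TT_y$ are then finitely many curves $z_1=\omega$ with $|\omega|=e^{y_1}$.

By the residue theorem in $z_1$, the jump of the $k$th coefficient is a finite sum of terms
$$
k_1^l\,\omega^{-k_1}\oint_{|z_2|=e^{y_2}}F_{\omega,l}(z_2)\,z_2^{-k_2-1}dz_2,
$$
where $F_{\omega,l}$ is rational and has no pole on the circle. By partial fractions, each integral is an
exponential polynomial in $k_2$ for $k_2>R$, and another one for $k_2<-R$. Finally, $k_2=\det(v,k)$.
\hfill$\square$

\bigskip\noindent
\emph{Proof of Lemma \ref{saddle}}.

\emph{Step 1: exceptional points.} Call a point of $Z$ \emph{ordinary} if $QP_f$ does not vanish there and
$Z$ is locally a graph $(e^w,e^{g(w)})$, with $g$ holomorphic and $g''\neq0$.

All but finitely many points of $Z$ are ordinary. Indeed, $QP_f$ is coprime to $P_c$, and $z_1$ is not
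constant on any irreducible component of $Z$. So $Z$ is locally a graph outside a finite set, and $g''$ is
a rational function on each component. Suppose that $g''$ vanishes identically on a component, so that
$g'$ is a constant. Substitute $g$ in the equation of the component. By linear independence of
exponentials, two of its exponents $m\neq m'$ satisfy $m_1+g'm_2=m'_1+g'm'_2$. Then $z^{m-m'}$ is
constant on the component, which is therefore flat, a contradiction.

Next, a component meets at most one torus $\TT_x$ in an infinite set. If it does so for $x$, it shares
infinitely many points with its image under the involution
$z\mapsto(e^{2x_1}/\bar z_1,e^{2x_2}/\bar z_2)$. That image is an irreducible algebraic curve, so the two
curves coincide. If the same happens for $y\neq x$, the component is invariant under coordinatewise
multiplication by $e^{2(x-y)}$. Then $m\cdot(x-y)$ is the same for all exponents $m$ of its equation.
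These exponents are collinear, and the component is flat, again a contradiction.

Thus, for all but finitely many $x\in\partial U$, the fibre $Z\cap\TT_x$ is a finite non-empty set of
ordinary points. Since $U$ is a proper open convex set, $\partial U$ is non-empty and has no isolated
point.

\emph{Step 2: a curved arc of $\partial U$.} At each point of such a fibre, $g'$ is real. Otherwise
$w\mapsto(\re w,\re g(w))$ would be a local diffeomorphism, and $x$ would be interior to the amoeba. Near
that point, $\{g'\in\R\}$ is an analytic arc parametrized by $\theta=g'$, along which
$$
\frac{d}{d\theta}(\re w,\re g)=\re(1/g'')\,(1,\theta).
$$
As the fibre is finite, $\re g''$ does not vanish identically on the arc, so its zeros there are isolated.
The map $\Log$ is proper, so the fibres over nearby points of $\partial U$ lie on these arcs. We can
therefore choose $x^0\in\partial U$ whose fibre is finite and consists of ordinary points with
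$\re g''\neq0$.

Let $g_j$ be the branches at these points. For $\xi$ near $x^0_1$, the function
$\varphi\mapsto\re g_j(\xi+\ii\varphi)$ has second derivative $-\re g_j''\neq0$. Locally it has a unique
critical point $\varphi_j(\xi)$, which is analytic in $\xi$. Put $w_j=\xi+\ii\varphi_j(\xi)$ and
$h_j(\xi)=\re g_j(w_j)$. Since $g_j'(w_j)$ is real, differentiation gives
$$
h_j'=g_j'(w_j),\qquad h_j''=|g_j''(w_j)|^2/\re g_j''(w_j).
$$
Near $x^0$, the amoeba is the union over $j$ of the sets $\{x_2\geq h_j(x_1)\}$ when $h_j''<0$, and
$\{x_2\leq h_j(x_1)\}$ when $h_j''>0$.

In a small neighbourhood of $x^0$, two of the graphs either coincide or meet only at $x^0$. They meet
$\mathcal L\cup\{x_1=0\}$ at most at $x^0$. Hence another point of $\partial U$ close to $x^0$ lies on
exactly one of the distinct graphs, say that of $h$. It lies outside $\mathcal L\cup\{x_1=0\}$ and outside
the sets attached to the other graphs. After reflections, $h''<0$ and the first coordinate $\xi_0$ of this
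point is positive.

Take a small interval $I$ around $\xi_0$. For $\xi\in I$, the zeros of $P$ on $\TT_{x(\xi)}$ are exactly
the points $\zeta_j(\xi)=(e^{w_j},e^{g_j(w_j)})$ for which $h_j=h$. For some $s_0>0$, the points
$x(\xi)-(0,s)$ with $0<s\leq s_0$ lie in a single component of $U\setminus\mathcal L$. Choose $\tilde x$
in it. The tangent at $x(\xi)$ supports the open convex set $U$, which contains $0$, so $p(\xi)>0$.

\emph{Step 3: the coefficients.} Near $\zeta_j$ we have
$$
F(e^w,e^{w'})=\psi_j(w,w')\,(w'-g_j(w))^{-\mu_j},
$$
where $\mu_j\geq1$ is an integer and $\psi_j$ is holomorphic and does not vanish. Let $\mu=\max_j\mu_j$.
Since $\re g_j(\xi+\ii\varphi)\geq h(\xi)$, we have $|F|\leq Cs^{-\mu}$ on $\TT_{x(\xi)-(0,s)}$. Cauchy's
estimate with $s=s_0/(1+|k|)$ proves (\ref{upper}).

Now write $\tilde a_k$ as an integral over $\TT_{x(\xi)-(0,s_0)}$, with $z_1=e^w$ and $w=\xi+\ii\varphi$.
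We reduce $s_0$, then choose short arcs $J_j$ of equal length centered at the $\varphi_j(\xi_0)$, and then
shrink $I$. In this way we arrange that the arcs are equal or disjoint, and that for $\varphi$ in one of
them the poles in the annulus $|\log|z_2|-h(\xi)|\leq s_0$ are exactly the points $e^{g_j(w)}$ attached to
that arc. These poles stay away from the boundary of the annulus.

For $\varphi$ in an arc, move the $z_2$-circle across the annulus and collect the residues. For the other
values of $\varphi$, compactness allows us to move it to radius $e^{h(\xi)+c}$ without meeting a pole. For
$k_2\geq1$ this gives
$$
\tilde a_k=\sum_jk_2^{\mu_j-1}\int_{J_j}e^{-k_1w-k_2g_j(w)}\big(\chi_j(w)+O(1/k_2)\big)\,d\varphi
+O\big(e^{-k\cdot x(\xi)-ck_2}\big),
$$
where $\chi_j$ is holomorphic and does not vanish.

Put $\theta=\varphi-\varphi_j(\xi)$ and $m=k_1+k_2h'(\xi)$. The exponential in the integral equals
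$\zeta_j^{-k}e^{-\ii m\theta-k_2G_j(\theta)}$, where
$$
G_j(\theta)=-\tfrac12g_j''(w_j)\theta^2+O(|\theta|^3),\qquad\re G_j(\theta)\geq c\theta^2.
$$
Replace $e^{-\ii m\theta}$ by $1$, $\chi_j(w)$ by $\chi_j(w_j)$, and $G_j$ by its quadratic part. Apart
from the factor $\zeta_j^{-k}$, the error in the integral is at most
$$
C\int_\R\big((1+|m|)|\theta|+k_2|\theta|^3+k_2^{-1}\big)e^{-ck_2\theta^2}d\theta=O(k_2^{-3/4}).
$$
The remaining Gaussian integral is $\chi_j(w_j)\big(2\pi/(-k_2g_j''(w_j))\big)^{1/2}$, up to an
exponentially small term. Keeping only the indices with $\mu_j=\mu$, we obtain (\ref{expansion}) with
$\nu=\mu-3/2$. By analyticity, a last shrinking of $I$ gives the assertion on first coordinates.
\hfill$\square$

\bigskip\noindent
\emph{Proof of Lemma \ref{front}}. We have $\log W=L+O(L^{1/5})$ and $(\log W)'=O(L^{1/5})$. Put
$$
H(\xi)=\frac{\log W(\xi)+\nu\log L}{p(\xi)}.
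$$
Since $p>0$ and $p'=-\xi h''>0$, we have $H\asymp L$ and $-H'\asymp L$.

For $\xi\in I'$, let $k=k(\xi)$ be a site nearest to $H(\xi)\nn(\xi)$. Then
$k_2^\nu e^{-k\cdot x(\xi)}W(\xi)\asymp1$. Let $|m|\leq\log L$. For large $L$, the site $k-m$ belongs to
the front, and (\ref{expansion}) applies at $k-m-i$ for every exponent $i$ of $T$. Summing over $i$, we
get
$$
u_{k-m}=\sum_{j=1}^r\tau_j\zeta_j^m+O\big(L^{-1/4}e^{m\cdot x(\xi)}+L^{-1}\big),
\qquad\tau_j=k_2^\nu\gamma_j\zeta_j^{-k}T(\zeta_j).
$$
Here $|\tau_j|\leq C$ and $|\tau_1|\geq c$.

By (\ref{sep}), there is $m^0\in\{0,\dots,r-1\}^2$ such that the sequence
$y_n(\xi)=\sum_j\tau_j\zeta_j^{m^0+(n,0)}$ satisfies $|y_0|\geq c$. Group the points $\zeta_j$ according
to their first coordinate. We obtain
$$
y_n(\xi)=\sum_{j=1}^D\tau'_j\lambda_j(\xi)^n,\qquad|\lambda_j(\xi)|=e^\xi,\qquad\max_j|\tau'_j|\asymp1,
$$
where $D$ does not depend on $\xi$ and the $\lambda_j(\xi)$ are at mutual distances at least $c$. Let
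$M=\lfloor c_2\log L\rfloor$, with $c_2=\min\{1/2,1/(8\max I)\}$. Then
\begin{equation}\label{row}
u_{k-m^0-(n,0)}=y_n(\xi)+O(L^{-1/8}),\qquad0\leq n\leq M.
\end{equation}

Apply Lemma \ref{count} with $\gamma=\min I/(3D)$, and call $\xi$ \emph{bad} if
$\sum_{n=0}^M\langle y_n(\xi)\rangle^2\leq c_0M$. Let $\xi$ and $\xi'$ be bad points whose sequences are
in the same class. Let $\lambda$ be the one among the $\lambda_j(\xi)$ whose coefficient is largest in
modulus, and let $\mathcal S$ be the shift on sequences. Apply
$$
\prod_{\lambda_j(\xi)\neq\lambda}(\mathcal S-\lambda_j(\xi))\ \prod_{j=1}^D(\mathcal S-\lambda_j(\xi'))
$$
to $y(\xi)-y(\xi')$, and evaluate at $n=M-2D+1$. The result is bounded, and only the term in $\lambda^n$
survives. Hence
$$
e^{\xi M}\prod_{j=1}^D|\lambda-\lambda_j(\xi')|\leq C.
$$
Each factor of the product is at least $|e^\xi-e^{\xi'}|\geq|\xi-\xi'|$, so
$|\xi-\xi'|\leq Ce^{-3\gamma M}$. The bad set thus has outer measure at most $Ce^{-2\gamma M}$, which is
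less than $\eta/2$ for large $L$.

If $\xi$ is not bad, then by (\ref{row}) the row through $k(\xi)-m^0$ contributes at least $c_0M/2$ to
$\En(u)$. The height of this row is $H(\xi)+O(1)$. As $-H'\asymp L$, the values of $\xi$ which lead to a
given row lie in an interval of length $C/L$. So at least $cL$ distinct rows occur, and
$\En(u)\geq cLM\geq cL\log L$. \hfill$\square$

\bigskip\noindent
\emph{Proof of Lemma \ref{fixed}}. Shrink the cone so that one value $x$ of $\Log\sigma$ satisfies
$k\cdot\Log\sigma\geq k\cdot x+c|k|$ whenever $\Log\sigma\neq x$. Let $\nu$ be the largest degree of
$p_\sigma$ among the bases with $\Log\sigma=x$. Let $\sigma_1,\dots,\sigma_r$ be those which attain it,
and let $q_j$ be the leading homogeneous part of $p_{\sigma_j}$.

On a smaller cone we have $|q_j(k)|\asymp|k|^\nu$ and, for each fixed $m$,
\begin{equation}\label{lead}
u_{k-m}=\sum_{j=1}^rq_j(k)\sigma_j^{m-k}+O\big(|k|^{\nu-1}e^{-k\cdot x}\big).
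\end{equation}
By (\ref{sep}), for large $k$ in this cone,
$$
\max_{m\in\{0,\dots,r-1\}^2}|u_{k-m}|\asymp|k|^\nu e^{-k\cdot x}.
$$
The decay of $u$ forces $k\cdot x\geq c|k|$ on the cone. In particular $x\neq0$. By a symmetry of the
lattice we may assume that $x_1>0$.

Let $L=\log t$ and let $B$ be a large constant. The line $k\cdot x=L+\nu\log L+B$ meets the cone in a
non-horizontal segment of length $\asymp L$, on which $|k|\asymp L$. In each row crossed by the middle
half of this segment, take a site $k$ nearest to the crossing. Then some $k'=k-m$, with $|m|<r$, satisfies
$$
c\leq t|u_{k'}|\leq1/2.
$$
These sites $k'$ occupy at least $cL$ distinct rows. This proves the first assertion.

For the second, it suffices to show that the minimum over these sites of
$\sum_{n\geq0}\langle tu_{k'-(n,0)}\rangle^2$ tends to infinity with $t$. Suppose not. By (\ref{lead}) and
Fatou's lemma, along a subsequence the numbers $tu_{k'-(n,0)}$ converge to a real sequence
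$$
y_n=\sum_j\tau_j\lambda_j^n,\qquad y_0\neq0,\qquad\sum_{n\geq0}\langle y_n\rangle^2<\infty,
$$
where $\lambda_j$ is the first coordinate of $\sigma_j$. Note that $|\lambda_j|=e^{x_1}>1$.

Let $N_n$ be an integer nearest to $y_n$, and put $N(z)=\sum_nN_nz^n$. We use a theorem of Salem
\cite{Sa}, which extends one of Pisot: a power series with integer coefficients is rational if its product
with some non-zero element of $\CC[z]$ has square summable coefficients. This applies to $N$, with the
multiplier $\prod_j(1-\lambda_jz)$. So $N$ belongs to $\mathbb Q(z)$, and its poles are algebraic.

But $N(z)-\sum_j\tau_j/(1-\lambda_jz)$ is holomorphic in the unit disc, and the sum is not identically zero
because $y_0\neq0$. Hence some $1/\lambda_j$ is a pole of $N$. This contradicts the transcendence of
$\lambda_j$. \hfill$\square$

\end{document}
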